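# What the Second Error Compensation Buys in Distributed Min-Max Training with Quantized Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The DQGAN algorithm of Chen, Yang, Shen and Pang uses the compression error twice: in the next message, as is usual, and in the point where each worker evaluates its gradient. We ask what the second compensation buys. The answer involves the *strain* $\ell$, the norm of the symmetric part of the Jacobian. In a zero-sum game the strain ignores the coupling between the players, so it can be far smaller than the Lipschitz constant $L$. With one compensation and $\delta$-approximate compressors, $\delta<2/3$, no step size is stable on monotone problems. With two, and a mild normalization of the compressor, the largest stable step size has exact order $\min\{1/L,\delta^2/\ell\}$. We then give a method that, with $M$ workers and $T$ rounds, reaches the gap
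$$O\Big(\frac{LD^2}{T}+\frac{\sigma D}{\sqrt{MT}}+\frac{\ell D^2\log^2(2M/\delta)}{\delta T}\Big).$$
The best previous guarantee with linear speedup has $L$ in place of $\ell$ in the last term. Together with a lower bound, this determines the minimax rate for every $0<\ell\le L$ up to logarithmic factors.

## 1 Introduction

Training a generative adversarial network (GAN) [2] means solving a min-max problem. At scale, the work is shared by workers who send compressed gradients to a server. An optimistic lookahead step keeps the iterates from cycling [3], and error feedback keeps the compression errors from accumulating [4]. Chen et al. [1] combined these devices in DQGAN, with an unusual detail: each worker also subtracts its stored error from its own lookahead point. The workers therefore evaluate the same operator at different points.

Existing theory does not show what this detail achieves. The analysis in [1] bounds the effect of the workers' disagreement through the Lipschitz constant $L$. Later compressed methods also multiply a Lipschitz constant by a compression factor [5]. For workers sharing one monotone operator, a recent lower bound shows that such a slowdown is the price of parallelism in the worst case [6]. Affine operators escape it [7].

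In a game, $L$ has two sources: the curvature of each player's own problem, and the coupling that makes the dynamics rotate. In this paper, we ask whether compression has to pay for both. It does not. The second compensation removes the cost of the rotation, even for nonlinear operators seen only through a noisy black box. We make three contributions.

- We find the stability threshold of DQGAN. The largest stable step size is $\Theta(\min\{1/L,\delta^2/\ell\})$, whereas without the second compensation no step size is stable for $\delta<2/3$. We also prove stochastic rates, with no bound on the gradients (Theorems 1 and 3).
- We propose a method that lowers the compression cost from $\ell/\delta^2$ to $\tilde O(\ell/\delta)$ and has no extra noise term. It works with every $\delta$-approximate compressor and also covers the pseudomonotone setting of [1] (Theorem 2).
- We show that, on monotone problems, no algorithm beats the best of this method, a single worker and the initial point by more than logarithmic factors (Theorem 4).

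Section 2 gives the notation and related work. Section 3 presents the method and the convergence results, and Section 4 the lower bounds. Section 5 concludes. Proofs are in the appendices.

## 2 Notations and Related Work

### 2.1 Min-Max Problems and Strain

For $\min_\theta\max_\phi\mathcal L(\theta,\phi)$, write $w=(\theta,\phi)$ and $F=(\nabla_\theta\mathcal L,-\nabla_\phi\mathcal L)$. More generally, we seek a zero of an operator $F:\mathbb R^d\to\mathbb R^d$. Put
$$B(x,y)=\langle F(x)-F(y),x-y\rangle .$$
The operator is *monotone* if $B\ge0$. It has *strain at most $\ell$* if $|B(x,y)|\le\ell\|x-y\|^2$ for all $x,y$.

For a twice differentiable game, the symmetric part of the Jacobian is $\mathrm{diag}(\nabla^2_{\theta\theta}\mathcal L,-\nabla^2_{\phi\phi}\mathcal L)$. The coupling $\nabla^2_{\theta\phi}\mathcal L$ thus enters $L$ but not $\ell$.

For monotone $F$ and an initial point $w_0$, we measure accuracy by
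$$\mathrm{Gap}(w)=\sup_{\|u-w_0\|\le D}\langle F(u),w-u\rangle .$$
A bar denotes an average over the $M$ workers. The symbols $O,\Theta,\Omega$ hide absolute constants, and a tilde also hides logarithms.

### 2.2 Optimistic Mirror Descent with Two Compensations

In one *round*, each worker makes at most one stochastic evaluation $F(\cdot\,;\xi)$ and sends one vector through a compressor $Q$. The server then broadcasts without compression. This is the model of [1].

> **Algorithm 1: DQGAN [1].** Set $y_0^m=w_0$, $g_0^m=F(w_0;\xi_0^m)$ and $e_0^m=0$. For $t=1,\dots,T$:
> 1. Worker $m$ sets $y_t^m=w_{t-1}-\eta g_{t-1}^m-e_{t-1}^m$ and computes $g_t^m=F(y_t^m;\xi_t^m)$.
> 2. It sets $p_t^m=e_{t-1}^m+\eta g_t^m$, sends $q_t^m=Q(p_t^m)$, and stores $e_t^m=p_t^m-q_t^m$.
> 3. The server broadcasts $w_t=w_{t-1}-\bar q_t$.

We call the term $-e_{t-1}^m$ in step 1 the *second compensation*.

We do not use the convergence theorem of [1]. Its proof treats $\langle\frac1M\sum_mF(y^m),\bar y-w^*\rangle$ as nonnegative at a solution $w^*$. This can fail even for monotone $F$: take $F(w)=\max\{w,0\}$, $w^*=0$ and the points $1$ and $-3$. The missing term is a covariance, and it is where the strain enters.

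### 2.3 Distributed Training

The closest results concern workers who synchronize every $K$ steps. We quote them with $K=1/\delta$. Novoselov et al. [6], following Woodworth et al. [8] for minimization, showed that the minimax gap over monotone $L$-Lipschitz operators is, up to a factor $\log(2M)$,
$$\min\Big\{LD^2,\ \ \frac{LD^2}{T}+\frac{\sigma D}{\sqrt T},\ \ \frac{LD^2}{\delta T}+\frac{\sigma D}{\sqrt{MT}}\Big\}.\tag{1}$$
The factor $1/\delta$ disappears for affine operators [7]. It also disappears from a monotone component that can be evaluated separately and without noise [6].

Wang and Kale [9] analyzed local extragradient and proximal methods, with bounds containing $(L\sigma^2D^4/(\delta T^2))^{1/3}$. They observed that only the squared disagreement between workers matters. We use the same observation with $\ell$ in place of $L$.

The outer loop of our method is the hybrid proximal extragradient scheme [10]. Its subproblem uses a surrogate operator, as in methods for statistically similar data [11]. Those methods assume that a similar surrogate is available, whereas we construct one.

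### 2.4 Quantization

Contractive compressors with error feedback were analyzed for minimization in [4], and for variational inequalities with heterogeneous workers in [5]. Gradients at error-corrected points appear for minimization in [12, 13]. Repeated compression of a residual, and lower bounds from compressors with shared randomness, are ideas we take from Huang et al. [14].

## 3 The Proposed Method

### 3.1 The Dilated Proximal Algorithm

One worker cannot measure $F(w+h)-F(w)$ as accurately as $M$ workers can. It can, however, measure the dilated difference
$$2^{-k}\big(F(w+2^kh)-F(w)\big),$$
whose noise is $2^k$ times smaller. As a function of $h$, this has the same Lipschitz and strain bounds as $F$. Lemma 1 shows that it differs from the true difference by at most $4k\ell\|h\|$, whatever $L$ is. So one worker can compute a proximal step of length nearly $1/\ell$ alone, and the others only correct it.

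Below, $\mathcal Q(v)$ is the result of sending $v$ over $n$ rounds (Section 3.2).

> **Algorithm 2.** The parameters are $\gamma>0$ and integers $n,k,R$. Set $e_0^m=0$ and $\alpha=1/(2+2\gamma L)$. For $j=1,\dots,R$, with $w=w_{j-1}$:
> 1. Worker $m$ computes the mean $a^m$ of $n$ samples at $w$. The server broadcasts $a=\frac1M\sum_m\mathcal Q(a^m)$.
> 2. Worker 1 considers $G(h)=h+\gamma a+\gamma2^{-k}\big(F(w+2^kh)-a\big)$. Let $\tilde G$ be $G$ evaluated with a fresh sample. From $h_0=0$, for $i=0,\dots,n-1$, it computes
> $$h_{i+1/2}=\tfrac{i}{i+1}\big(h_i-\alpha\tilde G(h_i)\big),\qquad h_{i+1}=\tfrac{i}{i+1}h_i-\alpha\tilde G(h_{i+1/2}).\tag{2}$$
> 3. The server receives $\hat h_j=\mathcal Q(h_n)$ and broadcasts $y_j=w+\hat h_j$.
> 4. Worker $m$ computes the mean $g_j^m$ of $n$ samples at $y_j$. It sets $p_j^m=e_{j-1}^m+\gamma g_j^m$, sends $q_j^m=\mathcal Q(p_j^m)$, and stores $e_j^m=p_j^m-q_j^m$.
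> 5. The server broadcasts $w_j=w-\bar q_j$.

One pass takes $7n$ rounds. Iteration (2) is the fast extragradient method of Lee and Kim [15].

### 3.2 Coding Strategy

**Definition 1.** A compressor is *$\delta$-approximate*, for $\delta\in(0,1]$, if $\mathbb E\|v-Q(v)\|^2\le(1-\delta)\|v\|^2$ for all $v$. It is *firm* if
$$\mathbb E\big[\|v-Q(v)\|^2+\|Q(v)\|^2\big]\le\|v\|^2\quad\text{for all }v.$$
Expectations are conditional on the past. Compressors may vary with the worker and the round, and may be correlated across workers.

Top-$k$, unscaled random-$k$ and the $\ell_1$-scaled sign return orthogonal projections of $v$, so they are firm. Firmness is only a normalization. Indeed,
$$\|v-Q(v)/2\|^2+\|Q(v)/2\|^2=\tfrac12\|v\|^2+\tfrac12\|v-Q(v)\|^2,$$
so $Q/2$ is firm and $\delta/2$-approximate whenever $Q$ is $\delta$-approximate.

To send $v$ over $n$ rounds, set $v_0=v$, send $Q(v_i)$, and put $v_{i+1}=v_i-Q(v_i)$. The server obtains $\mathcal Q(v)=v-v_n$, and
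$$\mathbb E\|v-\mathcal Q(v)\|^2\le(1-\delta)^n\|v\|^2.\tag{3}$$

### 3.3 Convergence Analysis

The following assumptions are in force throughout.

**Assumption 1 (Lipschitz constant and strain).** $F$ is $L$-Lipschitz on $\mathbb R^d$ and has strain at most $\ell$, where $0\le\ell\le L$. The choice $\ell=L$ is always valid.

**Assumption 2 (Oracle).** Given the past, the samples of different workers are independent, unbiased for $F$, and have variance at most $\sigma^2$.

**Assumption 3 (Minty solution).** There is $w^*$ with $\|w^*-w_0\|\le D$ and $\langle F(w),w-w^*\rangle\ge0$ for all $w$.

Assumption 3 holds if $F$ is monotone or pseudomonotone and has a zero within distance $D$ of $w_0$.

The key lemma says that the strain controls how far $F$ is from commuting with averages and dilations. It is a dimension-free form of a rigidity phenomenon known in elasticity and quasiconformal analysis [16, 17].

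**Lemma 1.** (i) Let $y^1,\dots,y^M$ be any points, and put
$$s^2=\frac1M\sum_m\|y^m-\bar y\|^2,\qquad \bar F=\frac1M\sum_mF(y^m),\qquad c=\frac1M\sum_m\langle F(y^m),y^m-\bar y\rangle.$$
Then $|c|\le\ell s^2$ and $\|\bar F-F(\bar y)\|\le4\ell s$.

(ii) For all $w,h$ and all integers $k\ge0$,
$$\big\|2^{-k}\big(F(w+2^kh)-F(w)\big)-\big(F(w+h)-F(w)\big)\big\|\le4k\ell\|h\|.$$

The factor $k$ is necessary, as truncations of the spiral field $F(w)=i\ell w\log|w|$ on $\mathbb C$ show. In particular, $F$ need not be an affine map plus an $O(\ell)$-Lipschitz one.

Write $s_t,\bar F_t,c_t$ for these quantities at the points $y_t^m$ of Algorithm 1. The next lemma controls the errors without requiring $\eta L$ to shrink with $\delta$.

**Lemma 2.** Run Algorithm 1 with firm $\delta$-approximate compressors, $\eta L\le1/9$ and $\eta\ell\le\delta/32$. Put
$$X=\sum_{t=1}^T\frac1M\sum_m\mathbb E\|w_{t-1}-y_t^m\|^2,\qquad A=\eta^2\sum_{t=1}^T\mathbb E\|\bar F_t\|^2.$$
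Then $\sum_{t=1}^T\mathbb Es_t^2\le X\le128A/\delta^2+48\eta^2\sigma^2T/\delta$.

**Theorem 1 (DQGAN).** Run Algorithm 1 with firm $\delta$-approximate compressors and $\eta\le\min\{\frac1{9L},\frac{\delta^2}{4096\ell}\}$. Let
$$\Phi=\frac{D^2}{\eta T}+\frac{5\eta\sigma^2}{M}+\frac{96\eta^2\ell\sigma^2}{\delta}.$$
Then $\frac1T\sum_{t=1}^T\mathbb E\|F(\bar y_t)\|^2\le32\Phi/\eta$. If $\sigma=0$, then also $\sum_{t\ge0}\mathbb E\|F(w_t)\|^2<\infty$. If $F$ is monotone, then $\mathbb E\,\mathrm{Gap}(\frac1T\sum_{t=1}^T\bar y_t)\le\Phi$.

Forming this output takes one final averaging of the workers' running means. With the best admissible $\eta$, the gap is
$$O\bigg(\Big(L+\frac{\ell}{\delta^2}\Big)\frac{D^2}{T}+\frac{\sigma D}{\sqrt{MT}}+\Big(\frac{\ell\sigma^2D^4}{\delta T^2}\Big)^{1/3}\bigg).$$
Every occurrence of $\delta$ comes with $\ell$. Algorithm 2 removes one power of $\delta$ and the last term, and it does not need firmness.

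**Theorem 2 (Algorithm 2).** Use any $\delta$-approximate compressors. Suppose that
$$n\ge1000,\quad(1-\delta)^n\le\frac1{Mn^2},\quad k=\big\lceil\log_2(n\sqrt{6M})\big\rceil,\quad\gamma\le\min\Big\{\frac n{1000L},\frac1{400k\ell}\Big\},$$
and let
$$\Psi=\frac{D^2}{\gamma R}+\frac{54\gamma\sigma^2}{Mn}.$$
Then $\frac1R\sum_j\mathbb E\|F(y_j)\|^2\le13\Psi/\gamma$. If $F$ is monotone, then $\mathbb E\,\mathrm{Gap}(\frac1R\sum_jy_j)\le\Psi$.

The smallest admissible $n$ is $O(\delta^{-1}\log(2M/\delta))$, and then $k=O(\log(2M/\delta))$. Given $T\ge7n$ rounds, take $R=\lfloor T/(7n)\rfloor$ and the largest admissible $\gamma\le D\sqrt{Mn/R}/\sigma$. For monotone $F$ this gives
$$\mathbb E\,\mathrm{Gap}=O\Big(\frac{LD^2}{T}+\frac{\sigma D}{\sqrt{MT}}+\frac{\ell D^2\log^2(2M/\delta)}{\delta T}\Big).\tag{4}$$

The first two terms are the rate of stochastic extragradient without compression [18]. Hence gradients can be compressed by a factor of nearly $L/\ell$ at no cost in the rate. For example, take $L=D=1$, $\ell=\delta$, $M=\delta^{-2}$ and $\sigma^2=M/T$. Then (1) and the drift term of [9] are of order $1/(\delta T)$, while (4) is $\tilde O(1/T)$.

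Without monotonicity, let $0<\epsilon\le\ell D$. Take $\gamma=1/(400k\ell)$, $n=\tilde\Theta(L/\ell+1/\delta+\sigma^2/(M\epsilon^2))$ and $R=\lceil26D^2/(\gamma\epsilon)^2\rceil$. A uniformly chosen $y_j$ then satisfies $\mathbb E\|F(y_j)\|^2\le\epsilon^2$ after
$$T=\tilde O\Big(\Big(L+\frac\ell\delta\Big)\frac{\ell D^2}{\epsilon^2}+\frac{\ell^2D^2\sigma^2}{M\epsilon^4}\Big)$$
rounds. This is a linear speedup in the pseudomonotone setting of [1], with no polynomial dependence on $L$ in the compression and sampling terms.

## 4 Lower Bounds

Call a step size *stable* if, with exact gradients, $\sum_t\mathbb E\|F(w_t)\|^2<\infty$ for every $M$, every monotone $F$ satisfying our assumptions, and all firm $\delta$-approximate compressors.

**Theorem 3 (Instability).** In each case below there are a monotone operator satisfying Assumptions 1 and 3 (for some $D$) and deterministic firm $\delta$-approximate compressors such that, with exact gradients, $\|F(w_t)\|$ grows geometrically.

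- (a) The second compensation is removed, $\delta<2/3$, and $\eta>0$ is arbitrary.
- (b) Algorithm 1 is run with $\eta L\ge1$.
- (c) Algorithm 1 is run with $\delta\le1/15000$ and $\eta\ell\ge48000\,\delta^2$.

Cases (a) and (b) use one worker and a bilinear game. Case (c) uses two workers and a strongly monotone operator on $\mathbb R^5$.

When $\delta>1/15000$, we have $\min\{1/L,\delta^2/\ell\}=\Theta(1/L)$. So for every $\delta$, Theorems 1 and 3 place the stability threshold of DQGAN at $\Theta(\min\{1/L,\delta^2/\ell\})$.

We next consider arbitrary randomized algorithms. Their queries are unrestricted, and their output may depend on everything that any worker has seen.

**Theorem 4 (All algorithms).** Let $0<\ell\le L$, $\sigma>0$ and $\delta T\ge1$. For every $T$-round algorithm there are a dimension, a monotone instance satisfying Assumptions 1–3, and firm $\delta$-approximate compressors such that
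$$\mathbb E\,\mathrm{Gap}=\Omega\bigg(\frac{LD^2}{T}+\min\Big\{LD^2,\frac{\sigma D}{\sqrt{MT}}\Big\}+\frac1{\log(2M)}\min\Big\{\frac{\ell D^2}{\delta T},\frac{\sigma D}{\sqrt T}\Big\}\bigg).$$

The last term follows from the lower bound of [6] by a short reduction. The first two adapt standard constructions [8, 19] to small strain.

Returning $w_0$ gives a gap of at most $LD^2$, and one worker alone attains $O(LD^2/T+\sigma D/\sqrt T)$. Thus, for $T\ge7n$ and up to a factor $O(\log^3(2M/\delta))$, the minimax gap is
$$\min\bigg\{LD^2,\ \ \frac{LD^2}{T}+\frac{\sigma D}{\sqrt{MT}}+\min\Big\{\frac{\ell D^2}{\delta T},\frac{\sigma D}{\sqrt T}\Big\}\bigg\}.$$

## 5 Conclusion

The second compensation of DQGAN makes the cost of compression depend on the strain alone. DQGAN pays $\ell/\delta^2$ in its inverse step size, and the best possible cost with linear speedup is $\ell/\delta$ up to logarithms.

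These results need a shared operator and assumptions that hold on all of $\mathbb R^d$, and Algorithm 2 queries distant points. When queries must stay in a bounded feasible set, even bilinear games incur a communication cost for zero-respecting methods [7, Theorem 4.1]. Our lower bounds use worst-case compressors, so a specific one such as top-$k$ may do better. We leave open the logarithmic factors, the tightness of the last noise term in Theorem 1, and optimality without monotonicity.

## Appendix A: Proofs of the Lemmas

All iterates of both algorithms are square integrable, by induction from Assumptions 1 and 2 and Definition 1.

### A.1 Proof of Lemma 1

(i) We have $c=\frac1M\sum_mB(y^m,\bar y)$, so $|c|\le\ell s^2$. For any $u$, expanding the inner products gives
$$\langle\bar F-F(\bar y),u\rangle=\frac1M\sum_mB(y^m,\bar y-u)-c-B(\bar y,\bar y-u)\le2\ell(s^2+\|u\|^2).$$
If $s>0$, maximize over $\|u\|=s$. The case $s=0$ is trivial.

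(ii) Part (i) for the two points $w$ and $w+2v$ gives
$$\|F(w+2v)-2F(w+v)+F(w)\|\le8\ell\|v\|.$$
Let $D_i=2^{-i}(F(w+2^ih)-F(w))$. Taking $v=2^ih$ yields $\|D_{i+1}-D_i\|\le4\ell\|h\|$. Sum over $0\le i<k$. ∎

### A.2 Proof of Lemma 2

For families indexed by workers, write $\langle a,b\rangle_M=\frac1M\sum_m\langle a^m,b^m\rangle$, with norm $\|\cdot\|_M$. Let
$$r_t^m=w_{t-1}-y_t^m=e_{t-1}^m+\eta g_{t-1}^m.$$
Then $\|r_t\|_M^2=\|\bar r_t\|^2+s_t^2$, which proves the first inequality. Put
$$E=\sum_{t=1}^T\mathbb E\|e_t\|_M^2,\qquad Z=\sum_{t=1}^T\mathbb E\|q_t\|_M^2,\qquad W=\eta^2\sum_{t=0}^{T-1}\mathbb E\|g_t\|_M^2,$$
so that $X\le2E+2W$. Expanding squares gives
$$\|p_t\|_M^2-\|e_{t-1}\|_M^2+\eta^2\|g_{t-1}\|_M^2=2\eta\langle g_t,r_t\rangle_M+\eta^2\|g_t-g_{t-1}\|_M^2.\tag{5}$$
We take expectations in (5), sum over $t$, and estimate the three parts.

*Left side.* Averaging the two inequalities of Definition 1 gives
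$$\mathbb E\|p_t\|_M^2\ge(1+\delta/2)\,\mathbb E\|e_t\|_M^2+\tfrac12\mathbb E\|q_t\|_M^2.$$
Since $e_0=0$, the sum is at least $\frac\delta2E+\frac12Z+W$.

*Inner product.* Unbiasedness gives $\mathbb E\langle g_t,r_t\rangle_M=\mathbb E[\langle\bar F_t,\bar r_t\rangle-c_t]$. By Cauchy–Schwarz and Lemma 1, the sum is at most $2\sqrt{AX}+2\eta\ell X$.

*Gradient difference.* We have $y_1^m-y_0^m=-\eta g_0^m$ and, for $t\ge2$,
$$y_t^m-y_{t-1}^m=(q_{t-1}^m-\bar q_{t-1})-2\eta g_{t-1}^m+\eta g_{t-2}^m.\tag{6}$$
Minkowski's inequality gives $\sum_t\mathbb E\|y_t-y_{t-1}\|_M^2\le(\sqrt Z+3\sqrt W)^2\le10(Z+W)$. Splitting off the two noise terms, the sum is at most
$$30\eta^2L^2(Z+W)+6\eta^2\sigma^2T\le\tfrac12(Z+W)+6\eta^2\sigma^2T.$$

Combining the three estimates,
$$\tfrac\delta4X\le\tfrac\delta2E+\tfrac12W\le2\sqrt{AX}+2\eta\ell X+6\eta^2\sigma^2T.$$
Finally, use $2\sqrt{AX}\le\delta X/16+16A/\delta$ and $2\eta\ell\le\delta/16$. ∎

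### A.3 Two standard estimates

**Lemma 3.** Let $x_0=w_0$ and $x_t=x_{t-1}-\eta(f_t+\zeta_t)$. Suppose that $f_t$ and $y_t$ are determined before $\zeta_t$, and that $\zeta_t$ has conditional mean zero and variance at most $v^2$. Then
$$2\eta\,\mathbb E\sup_{\|u-w_0\|\le D}\sum_{t=1}^T\langle f_t,y_t-u\rangle\le2D^2+\eta^2v^2T+\sum_{t=1}^T\mathbb E\big[\|y_t-x_t\|^2-\|y_t-x_{t-1}\|^2\big].$$

*Proof.* Sum the identity
$$2\eta\langle f_t+\zeta_t,y_t-u\rangle=\|x_{t-1}-u\|^2-\|x_t-u\|^2+\|y_t-x_t\|^2-\|y_t-x_{t-1}\|^2.$$
The terms $\langle\zeta_t,y_t-w_0\rangle$ have mean zero. The remaining noise satisfies $2\eta\langle\sum_t\zeta_t,u-w_0\rangle\le D^2+\eta^2\|\sum_t\zeta_t\|^2$. ∎

The next estimate uses the potential of [15].

**Lemma 4.** Let $G$ be monotone and $\kappa$-Lipschitz with a zero $h^*$. Suppose that each evaluation has mean squared error at most $v^2$. Then (2) with $\alpha=1/(2\kappa)$ satisfies
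$$\mathbb E\|G(h_n)\|^2\le16\kappa^2\|h^*\|^2/n^2+6nv^2.$$

*Proof.* Let $G_i=G(h_i)$ and $V_i=\frac{\alpha i^2}2\|G_i\|^2+i\langle G_i,h_i\rangle$. Fix $i$ and write $b=\tilde G(h_{i+1/2})$. By (2),
$$i(h_{i+1}-h_i)=-h_{i+1}-(i+1)\alpha b,\qquad(i+1)(h_{i+1}-h_i)=-h_i-(i+1)\alpha b.$$
Substituting these into $i(i+1)\langle G_{i+1}-G_i,h_{i+1}-h_i\rangle\ge0$ gives
$$V_{i+1}-V_i\le\tfrac\alpha2\big[(i+1)^2\|G_{i+1}-b\|^2-S^2\big],\qquad S=\|(i+1)b-iG_i\|.$$
Also $(i+1)(h_{i+1}-h_{i+1/2})=-\alpha((i+1)b-i\tilde G(h_i))$. The Lipschitz bound therefore gives $(i+1)\|G_{i+1}-b\|\le S/2+Y$, where $Y$ collects the two evaluation errors and $\mathbb EY^2\le\frac94(i+1)^2v^2$.

Since $(S/2+Y)^2-S^2\le\frac43Y^2$ and $V_0=0$, we get $\mathbb EV_n\le\frac32\alpha v^2n^3$. On the other hand, $\langle G_n,h_n\rangle\ge\langle G_n,h^*\rangle$, so $V_n\ge\frac{\alpha n^2}4\|G_n\|^2-\|h^*\|^2/\alpha$. ∎

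## Appendix B: Proofs of the Theorems

### B.1 Proof of Theorem 1

Let $x_t=w_t-\bar e_t$. As in [1],
$$x_t=x_{t-1}-\eta\bar g_t,\qquad\bar y_t=x_{t-1}-\eta\bar g_{t-1}.$$
Define
$$\mathcal R=\sup_{\|u-w_0\|\le D}\sum_{t=1}^T\frac1M\sum_m\langle F(y_t^m),y_t^m-u\rangle,$$
$$U=\eta^2\sum_{t=1}^T\mathbb E\|\bar g_t-\bar g_{t-1}\|^2,\qquad A_0=\eta^2\sum_{t=0}^{T-1}\mathbb E\|\bar g_t\|^2.$$
The $t$-th summand of $\mathcal R$ equals $\langle\bar F_t,\bar y_t-u\rangle+c_t$. Lemmas 1 and 3 give
$$2\eta\,\mathbb E\mathcal R\le2D^2+\eta^2\sigma^2T/M+U-A_0+2\eta\ell X.\tag{7}$$

Averaging (6) over the workers gives $\sum_t\mathbb E\|\bar y_t-\bar y_{t-1}\|^2\le9A_0$. Lemma 1 gives $\mathbb E\|\bar g_t-F(\bar y_t)\|^2\le16\ell^2\mathbb Es_t^2+\sigma^2/M$, with $s_0=0$. Hence
$$U\le27\eta^2L^2A_0+96\eta^2\ell^2X+6\eta^2\sigma^2T/M.$$
By Jensen's inequality, $A\le\eta^2\sum_{t=1}^T\mathbb E\|\bar g_t\|^2\le2A_0+2U$. Since $\eta L\le1/9$,
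$$U-A_0+\tfrac14A\le\tfrac32U-\tfrac12A_0\le144\eta^2\ell^2X+9\eta^2\sigma^2T/M.$$
Insert this into (7), use $144\eta\ell\le1$, and add $\eta\ell X$ to both sides:
$$2\eta\,\mathbb E\mathcal R+\tfrac14A+\eta\ell X\le2D^2+10\eta^2\sigma^2T/M+4\eta\ell X.$$
Lemma 2 and $\eta\ell\le\delta^2/4096$ give $4\eta\ell X\le A/8+192\eta^3\ell\sigma^2T/\delta$. Therefore
$$2\eta\,\mathbb E\mathcal R+\tfrac18A+\eta\ell X\le2\eta T\Phi.\tag{8}$$

Taking $u=w^*$ shows that $\mathcal R\ge0$. The first claim follows from (8) and
$$\eta^2\sum_t\mathbb E\|F(\bar y_t)\|^2\le2A+32\eta^2\ell^2X\le16\big(\tfrac18A+\eta\ell X\big).$$
If $\sigma=0$, then (8) and Lemma 2 bound $A$ and $X$ uniformly in $T$. The second claim follows from $\|F(w_{t-1})\|\le\|F(\bar y_t)\|+L\|r_t\|_M$. If $F$ is monotone, then $\mathcal R\ge T\,\mathrm{Gap}(\frac1T\sum_t\bar y_t)$, which gives the third. ∎

### B.2 Proof of Theorem 2

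Write $\|v\|_{\mathbb E}=(\mathbb E\|v\|^2)^{1/2}$, and put
$$\varsigma=\frac{\gamma\sigma}{\sqrt{Mn}},\qquad\rho=(1-\delta)^n,\qquad\kappa=1+\gamma L.$$
The parameter choices give $\kappa\le n/500$, $\sqrt{\rho M}\le10^{-3}$ and $\kappa\sqrt\rho\le0.002$.

*Step 1: each pass computes an approximate proximal point.* Fix $j$. Write $h=h_n$, $\hat h=\hat h_j$ and $H(v)=v+\gamma F(w+v)$. Both $G$ and $H$ are $\kappa$-Lipschitz.

Since $\gamma\ell\le1/2$, the operator $G$ is $\frac12$-strongly monotone. It thus has a zero $h^*$, and $\|h^*\|\le\|h\|+2\|G(h)\|$. Apply Lemma 4 conditionally, with $v=\gamma\sigma2^{-k}$, to get $\|G(h)\|_{\mathbb E}\le0.008\|h^*\|_{\mathbb E}+\varsigma$. Consequently,
$$\|G(h)\|_{\mathbb E}\le0.01\|h\|_{\mathbb E}+1.1\varsigma.$$
By (3) and $\gamma\|F(w)\|=\|H(0)\|\le\|H(h)\|+\kappa\|h\|$,
$$\gamma\|a-F(w)\|_{\mathbb E}\le\varsigma+\sqrt\rho\,\gamma\big(\|F(w)\|_{\mathbb E}+\sigma/\sqrt n\big)\le2\varsigma+0.001\|H(h)\|_{\mathbb E}+0.002\|h\|_{\mathbb E}.$$
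Lemma 1(ii) and $4k\gamma\ell\le0.01$ give
$$\|G(h)-H(h)\|\le\gamma\|a-F(w)\|+0.01\|h\|.$$
These three bounds yield $\|H(h)\|_{\mathbb E}\le0.023\|h\|_{\mathbb E}+4\varsigma$. Since $\|\hat h-h\|_{\mathbb E}\le\sqrt\rho\|h\|_{\mathbb E}$, we obtain $\|H(\hat h)\|_{\mathbb E}\le0.03\|\hat h\|_{\mathbb E}+4\varsigma$. As $H(\hat h)=\hat h_j+\gamma F(y_j)$, it follows that
$$\|\hat h_j+\gamma\bar g_j\|_{\mathbb E}\le0.03\|\hat h_j\|_{\mathbb E}+5\varsigma,\qquad\gamma^2\mathbb E\|F(y_j)\|^2\le3\,\mathbb E\|\hat h_j\|^2+32\varsigma^2.\tag{9}$$

*Step 2: the stored errors are small.* Let $S=\sum_j\mathbb E\|\hat h_j\|^2$. By (3),
$$\mathbb E\|e_j^m\|^2\le2\rho\,\mathbb E\|e_{j-1}^m\|^2+2\rho\big(\gamma^2\mathbb E\|F(y_j)\|^2+M\varsigma^2\big).$$
Summing, and using (9) and Jensen's inequality, gives $\sum_j\mathbb E\|\bar e_{j-1}\|^2\le10^{-3}(S+R\varsigma^2)$.

*Step 3: telescoping.* The points $x_j=w_j-\bar e_j$ satisfy $x_j=x_{j-1}-\gamma\bar g_j$ and $y_j-x_{j-1}=\hat h_j+\bar e_{j-1}$. Thus
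$$\|y_j-x_j\|^2-\|y_j-x_{j-1}\|^2\le2\|\hat h_j+\gamma\bar g_j\|^2+3\|\bar e_{j-1}\|^2-\tfrac12\|\hat h_j\|^2.$$
By Steps 1 and 2, the expected sum over $j$ is at most $-0.48S+101R\varsigma^2$. Lemma 3 and the second part of (9) now give
$$2\gamma\,\mathbb E\sup_{\|u-w_0\|\le D}\sum_j\langle F(y_j),y_j-u\rangle+0.16\gamma^2\sum_j\mathbb E\|F(y_j)\|^2\le2D^2+108R\varsigma^2=2\gamma R\Psi.$$
The supremum is nonnegative by Assumption 3. For monotone $F$, it is at least $R\,\mathrm{Gap}(\frac1R\sum_jy_j)$. Both claims follow. ∎

### B.3 Proof of Theorem 3

**(a)** Take $Q(v)=\delta v$, $w_0=1$ and $\eta F(w)=\mu w$ on $\mathbb C$, where $\mu=i\varepsilon$ and $0<\varepsilon\le\eta L$. The state $(w_t,e_t,\eta g_t)$ evolves linearly, with characteristic equation
$$(\lambda+\mu)(\lambda-1)(\lambda-1+\delta)+\delta\mu\lambda^2=0.$$
At $\mu=0$ the root $1$ is simple, with eigenvector $(1,0,0)$. It continues as $\lambda=1-\mu+(2-1/\delta)\mu^2+O(\mu^3)$. So for small $\varepsilon$,
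$$|\lambda|^2=1+(2/\delta-3)\varepsilon^2+O(\varepsilon^3)>1.$$
The initial state $(1,0,\mu)$ tends to $(1,0,0)$, so its component along this mode is nonzero for small $\varepsilon$.

**(b)** Take $Q(v)=v$, $w_0=1$ and $\eta F(w)=iw$. Then $y_{t+1}=(1-2i)y_t+iy_{t-1}$, with roots $\frac12-i(1\pm\frac{\sqrt3}2)$. One root has modulus greater than one. It is excited because $y_1/y_0=1-i$ is not a root. Hence $w_t=y_{t+1}+iy_t$ grows geometrically.

**(c)** We write down a divergent run, check that compressors can produce it, and then fit a monotone operator to its gradients.

*The run.* Let $n=\lfloor1/(3\delta)\rfloor$ and $\kappa=1200/n^2$. Then $\kappa n\le1/4$ and $\frac52\kappa\le48000\delta^2\le\eta\ell$. For small $\varepsilon>0$, put
$$\nu=i\varepsilon+\varepsilon^2/4,\qquad\lambda=1-\nu,\qquad\mu=\frac{\nu\lambda}{1-2\nu}.$$
Then $|\lambda|>1$ and $\nu(\lambda+\mu)=\mu\lambda$. Write points of $\mathbb R^5$ as $(x,z)$ with $x\in\mathbb C$ and $z\in\mathbb C\times\mathbb R$. Define
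$$\tau_t=\min\{\max\{t,0\},n\},\qquad z_t=-\frac{|\mu|\tau_{t-1}}{4\sqrt2}\,(\lambda^t,|\lambda|^t).$$
Label the two workers by $\pm$. For $t\ge0$, set
$$w_t=\big(\lambda^t(\lambda+\mu+\tau_t\mu/4),\,0\big),\qquad y_{t+1}^\pm=(\lambda^{t+1},\pm z_{t+1}),$$
$$\eta g_t^\pm=(\mu\lambda^t,\pm\kappa z_t),\qquad e_t^\pm=\big(\tau_t\mu\lambda^t/4,\,\mp(z_{t+1}+\kappa z_t)\big).$$
Let $q_t^\pm=e_{t-1}^\pm+\eta g_t^\pm-e_t^\pm$. Substitution gives $e_0^\pm=0$, $y_{t+1}^\pm=w_t-\eta g_t^\pm-e_t^\pm$ and $w_t=w_{t-1}-\bar q_t$. These are the recursions of Algorithm 1, and $\|w_t\|$ grows geometrically.

*The compressors.* Let the compressor of worker $\pm$ in round $t$ map $p_t^\pm=q_t^\pm+e_t^\pm$ to $q_t^\pm$, and be the identity elsewhere. It is firm and $\delta$-approximate provided that
$$\langle q_t^\pm,e_t^\pm\rangle-\delta\|e_t^\pm\|^2\ge0,\tag{10}$$
because then $\|p_t^\pm\|^2\ge(1+2\delta)\|e_t^\pm\|^2+\|q_t^\pm\|^2$.

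Divide the left side of (10) by $|\mu\lambda^t/4|^2$. The result depends on $t$ only through $(\tau_{t-2},\tau_{t-1},\tau_t)$, which takes finitely many values. As $\varepsilon\to0$, it tends to $\langle q,e\rangle-\delta\|e\|^2$ for the plane vectors
$$e=(\tau_t,\ \tau_t+\kappa\tau_{t-1}),\qquad q=\big(4-d_t,\ -d_t-\kappa(2\tau_{t-1}-\tau_{t-2})\big),$$
where $d_t=\tau_t-\tau_{t-1}\in\{0,1\}$. Here $\langle q,e\rangle\ge3\tau_t-\frac32\cdot\frac54\tau_t=\frac98\tau_t$ and $\delta\|e\|^2\le3\delta n\tau_t\le\tau_t$. The limit is at least $1/8$, so (10) holds for all $t\ge1$ once $\varepsilon$ is small.

*Separation of the query points.* Consider $y_t^\pm$ and $y_r^\pm$ with $t\ge r\ge1$ and arbitrary signs. Let $\Delta z$ be the difference of their $z$-parts. We claim that
$$\|\Delta z\|\ge\frac{|\mu|}{4\sqrt2}\,|\tau_{t-1}\lambda^t-\tau_{r-1}\lambda^r|\ge\vartheta|\lambda^t-\lambda^r|,\qquad\vartheta=\frac{n|\mu|}{8\sqrt2}.\tag{11}$$
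For the first inequality, use the complex coordinate of $z$ if the signs agree, and the real coordinate if they differ. The second is trivial for $t=r$, and otherwise there are two cases.

- If $r<t\le n$, there are finitely many pairs. As $\varepsilon\to0$, we have $|\tau_{t-1}\lambda^t-\tau_{r-1}\lambda^r|\to t-r\ge1$ while $|\lambda^t-\lambda^r|\to0$.
- If $t>n$, then $\tau_{t-1}=n$. Put $\beta=\tau_{r-1}/n$. Since $|\lambda|>1$, we have $(1-\beta)|\lambda^r|\le|\lambda^t-\beta\lambda^r|$. Hence $|\lambda^t-\lambda^r|\le2|\lambda^t-\beta\lambda^r|$.

*The operator.* At each query point $y=(x,z)$, including $w_0$, with prescribed gradient $g$, set $G(y)=\eta g-(\nu x,\kappa z/2)$. With $b=\mu-\nu=\nu^2/(1-2\nu)$, this means
$$G(y_t^\pm)=(b\lambda^t,\pm\kappa z_t/2)\quad(t\ge1),\qquad G(w_0)=G(y_1^\pm).$$

Take a pair of query points other than $\{w_0,y_1^\pm\}$. By (11), the $x$-part of $\Delta G$ has norm at most $|b|\|\Delta z\|/\vartheta$, and $|\Delta x|\le2\|\Delta z\|/\vartheta$. For pairs containing $w_0$, the last bound also uses $\|w_0-y_1^\pm\|=|\mu|\le4\|z_t\|$ for $t\ge2$, and $\vartheta\le1/4$.

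As $\varepsilon\to0$, we have $|b|/\vartheta^2\to128/n^2$ and $|b|/\vartheta\to0$. So for small $\varepsilon$,
$$\langle\Delta G,\Delta y\rangle\ge\Big(\frac\kappa2-\frac{2|b|}{\vartheta^2}\Big)\|\Delta z\|^2\ge\frac\kappa4\|\Delta z\|^2,\qquad\|\Delta G\|^2\le\frac{\kappa^2}2\|\Delta z\|^2.$$
Thus $\|\Delta G\|^2\le2\kappa\langle\Delta G,\Delta y\rangle$. This also holds for the excluded pair, where $\Delta G=0$. Equivalently, $I-G/\kappa$ is 1-Lipschitz on the query points.

Kirszbraun's theorem states that a 1-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a 1-Lipschitz extension to the whole space. It extends $G$ to a monotone $2\kappa$-Lipschitz operator on $\mathbb R^5$. Define
$$\eta F(x,z)=(\nu x,\kappa z/2)+G(x,z).$$
This $F$ has the prescribed values. It is strongly monotone because $\mathrm{Re}\,\nu>0$, so it has a zero and $\|F(w_t)\|$ grows geometrically. For $|\nu|\le\kappa/2$, its Lipschitz constant is at most $5\kappa/(2\eta)\le\ell$, so Assumption 1 holds. ∎

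### B.4 Proof of Theorem 4

Take $w_0=0$. It suffices to obtain each of the three terms on a separate instance. The gap is always nonnegative, because the comparison ball contains a zero of $F$.

**The compression term.** We use the following consequence of [6, Theorem 4.2 with $\rho=1$]. Consider any randomized algorithm in which $M$ workers make at most $K$ oracle calls each before each of $N$ unrestricted synchronizations. In a sufficiently large dimension, there are a monotone $\ell$-Lipschitz operator with a zero within distance $D$ of $w_0$, and an unbiased oracle of variance at most $\sigma^2$, for which
$$\mathbb E\,\mathrm{Gap}=\Omega\Big(\frac1{\log(2M)}\min\Big\{\frac{\ell D^2}N,\frac{\sigma D}{\sqrt{KN}}\Big\}\Big).$$
Such an operator satisfies Assumption 1.

In round $t$, let all workers use $Q(v)=\beta_tv$, where the $\beta_t$ are independent Bernoulli$(\delta)$ variables. This compressor is firm and $\delta$-approximate. The event $\sum_t\beta_t\le2\delta T$ has probability at least $1/2$.

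Conditioned on this event, the run can be simulated with $K=\lceil1/\delta\rceil$. Synchronize once to share all random seeds, after every round with $\beta_t=1$, after every $K$-th round, and at the end. Between synchronizations the server receives only zeros, so each worker can compute its broadcasts. Thus $N=\lfloor5\delta T\rfloor$ suffices, and $KN\le10T$. Apply the cited bound to the simulation. Removing the conditioning loses at most a factor of two.

**The statistical term.** On $\mathbb C$, take $F_\pm(w)=i\omega(w\mp D/2)$ with $\omega=\min\{L,\sigma/(2D\sqrt{MT})\}$. Add Gaussian noise with covariance $\sigma^2I/2$. Both operators have zero strain, and $\mathrm{Gap}_\pm(w)\ge\frac{\omega D}2|w\mp D/2|$. The two gaps therefore sum to at least $\omega D^2/2$ at every point.

The Kullback–Leibler divergence between the two transcripts is at most $MT\omega^2D^2/\sigma^2\le1/4$. By Pinsker's inequality their total variation distance is below $1/2$. One of the expected gaps is thus at least $\omega D^2/8$.

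**The term $LD^2/T$.** Use no compression. Let $N\in\{T+1,T+2\}$ be even. Let $u_1,\dots,u_N$ be a uniformly random orthonormal frame in $\mathbb R^d$, and put $u_0=u_{N+1}=0$. Define a skew map $J$ by $Ju_i=u_{i+1}-u_{i-1}$, with $J=0$ on the orthogonal complement of the frame. Then $\|J\|\le2$. Put
$$a=D/\sqrt N,\qquad w^*=a\sum_{i\text{ even}}u_i,\qquad v=a\sum_{i\text{ odd}}u_i,$$
so that $Jw^*=-au_1$ and $Jv=au_N$.

Let $\varepsilon=\ell/(6L)$, and let $\chi(w)$ be $1-\varepsilon\ln(\|w\|/(2D))$ clipped to $[0,1]$. With $\Pi$ the projection onto the ball of radius $D$, set
$$F(w)=\tfrac L4\chi(w)(Jw+au_1)+2\varepsilon L(w-\Pi w).$$
The derivative of $\chi$ contributes at most $\varepsilon L$ in norm to the Jacobian, and only where $\|w\|\ge2D$. The Jacobian of $w-\Pi w$ is symmetric, lies between $0$ and $I$, and is at least $I/2$ in that region. So $F$ is monotone and $L$-Lipschitz, has strain at most $3\varepsilon L\le\ell$, and vanishes at $w^*$. The comparison point $w^*-v$ has norm $D$ and gives
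$$\mathrm{Gap}(w)\ge\tfrac{La}4\big(a-\langle u_N,w\rangle\big).\tag{12}$$

Write $\chi(w)Jw=\sum_i\pi_i(w)Ju_i$, where $\pi_i(w)=\chi(w)\langle u_i,w\rangle$. Let $F_\tau$ be $F$ with the terms having $|\pi_i(w)|\le\tau$ deleted. The oracle returns $F_\tau+8MT\xi\,(F-F_\tau)$, where $\xi$ is Bernoulli$(1/(8MT))$. It is unbiased. Since $\|F-F_\tau\|\le L\tau\sqrt N/2$, its variance is at most $\sigma^2$ for a small $\tau>0$ that does not depend on $d$.

Consider an auxiliary run in which round $t$ is answered by $F_\tau$ with all terms $i\ge t$ also deleted. By induction, its queries in round $t$ depend only on $u_1,\dots,u_{t-1}$ and the algorithm's seed. Since $\chi(w)\|w\|\le2De^{1/\varepsilon}$, each such query satisfies
$$\mathbb E\pi_i^2\le\frac{4D^2e^{2/\varepsilon}}{d-N}\qquad\text{for all }i\ge t.$$
For large $d$, with probability at least $7/8$, all these coefficients are at most $\tau$ in absolute value. With probability at least $7/8$, every $\xi$ is zero. When both events occur, the real and auxiliary runs coincide.

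The auxiliary output depends only on $u_1,\dots,u_T$ and the seed. By symmetry, its inner product with $u_N$ is nonpositive with probability at least $1/2$. By (12), the real output therefore has gap at least $LD^2/(4N)$ with probability at least $1/4$. Some fixed frame then gives $\mathbb E\,\mathrm{Gap}\ge LD^2/(16(T+2))$. ∎
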